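\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ind}{\mathbb I}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\begin{document}
\title{A Square-Root Law for Cost-Aware Defense of Parallel Server Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the zero-sum security game on $m$ parallel servers, in which an attacker pays to divert jobs from the shortest queue to the longest and a defender pays to prevent this. So far, its equilibria have been computed only numerically. We solve the long-run average game for large systems with heterogeneous servers and spare capacity at least $\sqrt m\log m$. We give explicit near-optimal strategies for both players, and the defense stabilizes the queues against every attacker. The best defense saves only $\Theta(\sqrt m)$ out of the $\Theta(m)$ cost of defending every job. This saving is determined by the rates of the servers whose rank, counted from the fastest, is of order $\sqrt m$. For identical servers, the value of the game is given by a zero of a Bessel function, with an error that is exponentially small in $m$ at any fixed load. We first use a Lyapunov method to show that an attack can occupy only one server at a time. We then transform the resulting Shapley equation into a linear recurrence. For any fixed number of identical servers, we also find the exact heavy-traffic price of security, which has a phase transition.
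\end{abstract}

\section{Introduction}

\subsection{Motivation}
A dispatcher that sends each job to the shortest queue does considerable harm if its instructions are forged. The operator can authenticate every instruction, but then pays for every job. Cost-aware defense tries to do better by protecting jobs selectively. Xie, Wang and Jin \cite{xie} modeled this trade-off as a zero-sum Markov game, and Zhan and Jin \cite{zhan} studied the game with heterogeneous servers.

Three questions lie behind this work. How much can selective defense save? Which defense attains that saving while keeping the queues stable? How do the answers depend on the number and speeds of the servers? The state space is $\mathbb Z_{\ge0}^m$, so dynamic programming answers them only for small instances. This is why \cite{zhan} turns to learning with function approximation. We show that large instances have an explicit solution.

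\subsection{Related work}
For two identical servers, Tang, Wen and Jin \cite{tang} analyzed a game with state-independent strategies, using an upper bound in place of the queuing cost. For $m$ identical servers and discounted cost, \cite{xie} gave threshold properties of equilibria, sufficient conditions for stability, and numerical algorithms. It also observed that cost-optimal decisions need not be stabilizing.

Among learning methods, least-squares policy iteration was studied for finite buffers in \cite{lspi}. The approximate minimax-Q algorithm of \cite{zhan} allows infinite buffers and uses one group of features per server. Its target is a fixed point of a projected Bellman equation, whose quality is assessed by simulation with three and six servers. To our knowledge, no earlier work determines the value of the dynamic game, or its dependence on $m$, under either cost criterion. Our proofs do not use the results of these papers.

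Several of our ingredients are classical. The one-step game, which also underlies \cite{xie}, is an inspection game, and explicitly solvable recursions of such games go back to Dresher \cite{dresher,stengel}. Cube-root corrections to a fluid bound are known in single-controller queues \cite{berry,kim}; see also \cite{qu}. Without attacks, waiting vanishes in large systems \cite{stolyar,liu}. We need a version of this fact that holds against an adaptive adversary. We also use the reversibility of loss systems with random server selection \cite{gumbel,adan} and drift arguments in the manner of \cite{hajek,eryilmaz}.

\subsection{Our contributions}
Let $\lambda$ be the arrival rate, and let $c_1$ and $c_2$ be the cost rates of attacking and defending. We measure a defense by its worst-case long-run \emph{saving} relative to defending every job. For many servers of rate $\mu$, the optimal saving turns out to be
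\[
2\kappa-(2.338\ldots)\,\kappa^{1/3}+O(1),\qquad \kappa=\sqrt{c_1c_2\mu/\lambda}.
\]
Our contributions are:
\begin{enumerate}
\item A solution of the many-server game for every vector of service rates in a bounded range. One scalar equation determines the saving, to relative error $O(m^{-1/4})$, and both strategies (Theorem~\ref{main}).
\item A closed form for the saving. It is governed by the servers of rank $\Theta(\sqrt m)$, and for identical servers it is accurate beyond every power of $1/m$ (Theorem~\ref{main}).
\item For any number of identical servers and any costs, a bound on the saving that holds at every load and is attained in heavy traffic (Theorem~\ref{heavy}).
\end{enumerate}
Section~\ref{sec_model} defines the game and the strategies. Sections~\ref{sec_many} and~\ref{sec_heavy} prove the two theorems. Section~\ref{sec_int} interprets the solution, and Section~\ref{sec_end} concludes.

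\section{Model and Strategies}\label{sec_model}
In this section, we recall the model of \cite{zhan}, define the long-run game, and construct the strategies.

\subsection{System and players}
Jobs arrive in a Poisson stream of rate $\lambda$ at $m\ge2$ exponential servers with rates $\mu_1\ge\dots\ge\mu_m$. The spare capacity $\Delta=\sum_i\mu_i-\lambda$ is positive. Server $i$ holds $x_i$ jobs, and $|x|=\sum_ix_i$.

At each time, the attacker attacks with probability $a$ and the defender independently defends with probability $b$. An arrival is \emph{misrouted} with probability $a(1-b)$, and then joins a longest queue. Otherwise it joins a shortest queue. In both cases the choice among tied queues is uniform. The defender pays the attacker at rate
\[
\rho(x,a,b)=|x|-c_1a+c_2b,\qquad c_1,c_2>0 .
\]
A strategy may choose $a$ or $b$ as a function of the whole past. We write $\cL$ for the generator at the current $(a,b)$, and $N$ for the stationary mean of $|x|$ without attacks.

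Our many-server regime is the following.
\begin{asm}\label{asm}
For a constant $L\ge2$, the numbers $\mu_i$, $\lambda/m$, $c_1/m$ and $c_2/m$ lie in $[1/L,L]$, and $\Delta\ge\sqrt m\log m$.
\end{asm}
The cost scaling says that attacking or defending one job has a cost of order one, as in \cite{tang}. The condition on $\Delta$ covers every fixed load below one, and also loads that tend to one. Whenever Assumption~\ref{asm} is in force, $m$ is large, and $c,C$ denote positive constants that depend only on $L$ and may change between lines.

\subsection{Security game}
Write $\av{f}_T=T^{-1}\E\int_0^Tf\,dt$. Once one player's strategy is fixed, $\av f\le v$ means that, for every initial state,
\[
\limsup_{T\to\infty}\ \sup_{\text{opposing strategies}}\av f_T\le v .
\]
We write $\av f\ge v$ for $\av{-f}\le-v$, and $\av f=v\pm e$ for the two bounds $v-e\le\av f\le v+e$. The transition rates are bounded, so Dynkin's formula applies to functions of at most exponential growth. Hence $\av{\cL f}\ge0$ if $f$ is bounded below, and $\av{\cL f}=0$ if $\E|f(x(t))|$ is uniformly bounded.

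Defending every job costs $N+c_2$ in the worst case. This is our benchmark.
\begin{dfn}
A defense \emph{secures} the saving $s$ if $\av\rho\le N+c_2-s$. An attack \emph{limits} the saving to $s$ if $\av\rho\ge N+c_2-s$.
\end{dfn}
If a defense secures $s-e$ and an attack limits the saving to $s+e$, then the pair is a $2e$-equilibrium. The upper and lower values of the game are then both within $e$ of $N+c_2-s$.

Earlier work discounts the cost, per transition in \cite{zhan} and per unit time in \cite{xie}. We use the long-run average because discounting can destroy stability.
\begin{prp}\label{disc}
Suppose all servers have rate $\mu$, and costs are discounted at rate $\gamma$ per unit time. If $\min\{\lambda,\gamma c_1\}>\mu$, then attacking every job makes the longest queue grow linearly against every stationary equilibrium defense.
\end{prp}
The proof is in the Appendix. Under Assumption~\ref{asm}, the hypothesis on $\gamma$ holds for every fixed $\gamma>0$ once $m$ is large.

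\subsection{Price of a misrouted job}
Suppose that a misrouted job is worth $p\in\mathbb R$ to the attacker. The players then face the one-step game
\[
g_p(a,b)=-c_1a+c_2b+\lambda p\,a(1-b).
\]
Let $A=c_1c_2/\lambda$ and $p_0=\max\{c_1,c_2\}/\lambda$. Define
\begin{equation}\label{stage}
\big(\hat a(p),\hat b(p),\sigma(p)\big)=
\begin{cases}
(0,\ 0,\ c_2)&\text{if }\lambda p\le c_1,\\
(1,\ 0,\ c_1+c_2-\lambda p)&\text{if }c_1<\lambda p\le c_2,\\
\big(\frac{c_2}{\lambda p},\ 1-\frac{c_1}{\lambda p},\ \frac Ap\big)&\text{if }p>p_0 .
\end{cases}
\end{equation}
Substitution shows that, for all $a,b\in[0,1]$,
\begin{equation}\label{saddle}
g_p(a,\hat b(p))\le c_2-\sigma(p)\le g_p(\hat a(p),b).
\end{equation}
The one-step saving $\sigma$ is continuous and nonincreasing, with values in $(0,c_2]$. If $\sigma(p)<\min\{c_1,c_2\}$, then $p>p_0$.

Our prices come from the following functional equation. It is the Shapley equation for a single attacked server, written for the increments of the relative value function.
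\begin{lmm}\label{lq}
For $\mu>0$, the equation
\begin{equation}\label{qeq}
\mu\,q(v)+\sigma\big(q(v+1)\big)=v+1
\end{equation}
has a unique solution $q=q_\mu$ on $\mathbb R$, and the solution is also unique on each half-line $[v',\infty)$. It is continuous and nondecreasing, and
\begin{equation}\label{qbd}
v+1-c_2\le\mu\,q_\mu(v)\le v+1 .
\end{equation}
\end{lmm}
\begin{proof}
Every solution satisfies \eqref{qbd}. Choose $v_0$ so that \eqref{qbd} forces $q(v)>\max\{p_0,\sqrt{2A/\mu}\}$ for $v\ge v_0$. On functions on $[v_0,\infty)$ that satisfy \eqref{qbd}, consider the map sending $q$ to $v\mapsto[v+1-\sigma(q(v+1))]/\mu$. It contracts the supremum distance by a factor $1/2$, and it preserves continuity and monotonicity. Its fixed point extends uniquely to smaller $v$ by \eqref{qeq}, with the same properties.
\end{proof}

\subsection{Strategies}
Write $q_i=q_{\mu_i}$. Let $y_i=(x_i-1)^+$ be the number of jobs waiting at server $i$, and let $y=\max_iy_i$.
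\begin{dfn}
For $s\in[0,c_2]$, let $P_s(x)$ be the average of $q_i(s+y)$ over the longest queues $i$. The stationary strategies $\alpha_s$ and $\beta_s$ play $a=\hat a(P_s(x))$ and $b=\hat b(P_s(x))$, respectively.
\end{dfn}
It remains to choose $s$. Put $w_i(t)=\lambda/(\lambda+\mu_it)$. There is a unique $t^*\in(0,m)$ with $\sum_i\mu_iw_i(t^*)=\lambda$. The number $w_i=w_i(t^*)$ will approximate the probability that server $i$ is busy. For a nonzero $z\in[0,1]^m$, write
\[
\bar q_z(s)=\frac{\sum_iz_iq_i(s)}{\sum_iz_i}.
\]
Since $\sigma\circ\bar q_w$ is continuous and nonincreasing, there is a unique $s^*\in(0,c_2]$ with
\begin{equation}\label{sstar}
\sigma\big(\bar q_w(s^*)\big)=s^* .
\end{equation}
Both $t^*$ and $s^*$ can be found by bisection, with each $q_i$ evaluated by iterating \eqref{qeq} downward. No computation on $\mathbb Z^m_{\ge0}$ is needed.

\section{Many-Server Analysis}\label{sec_many}
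Let $J_\nu$ be the Bessel function of the first kind, and $j_{\nu,1}$ its first positive zero. For $\nu\ge0$, this zero is continuous and increasing in $\nu$, and $j_{\nu,1}=\nu+2^{-1/3}z_{\rm Ai}\,\nu^{1/3}+O(\nu^{-1/3})$. Here $-z_{\rm Ai}=-2.338\ldots$ is the first zero of the Airy function \cite[\S10.21]{dlmf}. We can therefore define an increasing function $\nu(\mu)$ by
\[
j_{\nu(\mu),1}=2\kappa,\qquad\kappa=\kappa(\mu)=\sqrt{A\mu}.
\]
Under Assumption~\ref{asm}, $\kappa$ is of order $\sqrt m$ for $\mu\in[1/L,L]$, and
\begin{equation}\label{airy}
\nu(\mu)=2\kappa-z_{\rm Ai}\,\kappa^{1/3}+O(\kappa^{-1/3}).
\end{equation}
Our main result is as follows.

\begin{thm}\label{main}
Under Assumption~\ref{asm}, there are positive constants $c,C,\underline c,\overline c,m_0$, depending only on $L$, such that the following hold for $m\ge m_0$.
\begin{enumerate}
\item (Stability) Under each defense $\beta_s$, every moment of $|x(t)|$ is bounded uniformly over time and over attacking strategies.
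\item (Value) The defense $\beta_{s^*}$ secures $s^*-Cm^{1/4}$, and the attack $\alpha_{s^*}$ limits the saving to $s^*+Cm^{1/4}$.
\item (Square-root law) Let $k=\lceil\underline c\sqrt m\rceil$ and $K=\lceil\overline c\sqrt m\rceil$, and put
\[
s_-=\nu(\mu_K)-1,\qquad s_+=\nu(\mu_k)+2 .
\]
Then $s_-\le s^*\le s_+$. The defense $\beta_{s_-}$ secures $s_--C$, and the attack $\alpha_{s_+}$ limits the saving to $s_++C$.
\item (Identical servers) If all rates equal $\mu$, then $s^*=1+\nu(\mu)$, and the error $Cm^{1/4}$ in part 2 can be replaced by $e^{-c\Delta^2/m}$. The upper and lower values of the game are within $e^{-c\Delta^2/m}$ of
\[
\lambda/\mu+c_2-1-\nu(\mu).
\]
\end{enumerate}
\end{thm}
By \eqref{airy}, the bounds in part 3 agree up to $O(1)$ whenever $\mu_k-\mu_K=O(m^{-1/2})$. For example, if at least $K$ servers have the top rate $\mu_1$, then the saving is $\nu(\mu_1)+O(1)$ whatever the other rates are.

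The proof has three steps. Section~\ref{sub1} solves \eqref{qeq}. Section~\ref{sub2} shows that only one server has waiting jobs, except with negligible probability. Section~\ref{sub3} shows that the players can barely affect the set of busy servers. Section~\ref{sub4} combines these facts. Assumption~\ref{asm} is in force throughout.

\subsection{Linearization of the Shapley equation}\label{sub1}
\begin{lmm}\label{lbessel}
Let $\mu\in[1/L,L]$ and $\nu=\nu(\mu)$. Then
\begin{equation}\label{bessel}
q_\mu(v)=\sqrt{\frac A\mu}\;\frac{J_v(2\kappa)}{J_{v+1}(2\kappa)},\qquad v\ge\nu .
\end{equation}
Moreover, $q_\mu(\nu-1)\le-cm$, $q_\mu(\nu)=0$ and $q_\mu(\nu+2)\ge\frac23\sqrt{A/\mu}$.
\end{lmm}
\begin{proof}
Let $R(v)=J_v(2\kappa)/J_{v+1}(2\kappa)$. Then $R(\nu)=0$, and $R(v)>0$ for $v>\nu$ because $j_{v,1}>2\kappa$. The Bessel recurrence and the large-order asymptotics \cite[(10.6.1), (10.19.1)]{dlmf} give
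\begin{equation}\label{Rrec}
R(v)+\frac1{R(v+1)}=\frac{v+1}\kappa,\qquad\lim_{v\to\infty}R(v)=\infty .
\end{equation}
For $v\ge2\kappa$, downward induction gives $R(v)\ge1$. For $\nu+1\le v\le2\kappa$, we have $1/R(v)=v/\kappa-R(v-1)\le2$. Thus $R\ge1/2$ on $[\nu+1,\infty)$.

Since $p_0\le L^2$ and $A\ge cm$, the right side of \eqref{bessel} exceeds $p_0$ on that half-line. There $\sigma(p)=A/p$, so \eqref{Rrec} is exactly \eqref{qeq} for $v\ge\nu$. Uniqueness in Lemma~\ref{lq} proves \eqref{bessel}.

Now $q_\mu(\nu)=0$ gives $q_\mu(\nu-1)=(\nu-c_2)/\mu\le-cm$. Finally, $\nu+2\le2\kappa$ by \eqref{airy}, so $1/R(\nu+2)\le2-R(\nu+1)\le3/2$.
\end{proof}

\subsection{Concentration of the attack on one server}\label{sub2}
Let $I$ and $B=m-I$ be the numbers of idle and busy servers. Let $W=\sum_iy_i-y$, so that $|x|=B+y+W$. Define the set of exceptional states
\[
\mathcal E=\{I=0\}\cup\{W\ge1\}\cup\{x=0\}.
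\]
We write $\delta$ for any bound of the form $e^{-c\Delta^2/m}$. Since $\Delta^2/m\ge\log^2m$, such a bound absorbs powers of $m$. Call the play \emph{regulated} if the defender uses some $\beta_s$, or the attacker uses some $\alpha_s$, or the attacker never attacks.

\begin{lmm}\label{lcollapse}
Under arbitrary strategies, $\av{(1+W)\ind_{\mathcal E}}\le\delta$. Under regulated play, all moments of $|x(t)|$ are bounded uniformly over time and over opposing strategies. Without attacks, $\av y\le\delta$.
\end{lmm}
\begin{proof}
Put $h=\Delta/(8L)$, $\theta=h/m\le1/8$ and $\zeta=\theta h=\Delta^2/(64L^2m)$. Define
\[
U_1=e^{\theta(W-I)},\qquad U_2=e^{\theta(W-h)}.
\]
An arrival raises $W-I$ by at most one. A service lowers it by one, unless it occurs at a unique longest queue with at least two jobs, in which case $W-I$ is unchanged. If $I\le3h$, then $W-I$ therefore falls at rate at least $\lambda+\Delta-L(I+1)\ge\lambda+\Delta/2$. Since $\lambda(e^\theta-1)\le\Delta/4$,
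\[
\cL U_1\le(1-e^{-\theta})\big[\lambda(e^\theta-1)-\Delta/2\big]U_1\le-\tfrac18\theta\Delta\,U_1\le-U_1 .
\]
If $I>3h$, then $\cL U_1\le\lambda U_1$ and $U_1\le e^{-2\zeta}U_2$. So in every state
\[
\cL U_1\le-U_1+(\lambda+1)e^{-2\zeta}U_2 .
\]

A misrouted job never changes $W$. Hence $W$ can rise only when $I=0$, and there $U_2=e^{-\zeta}U_1$. When $W\ge1$, it falls at rate at least $1/L$. Thus
\[
\cL U_2\le\lambda e^{-\zeta}U_1-\frac\theta{2L}U_2\,\ind\{W\ge1\}.
\]
We add the two inequalities, noting that $U_2=e^{-\zeta}$ when $W=0$. For large $m$,
\begin{equation}\label{drift}
\cL(U_1+U_2)\le-\frac\theta{4L}\big(U_1+U_2\,\ind\{W\ge1\}\big)+(\lambda+1)e^{-3\zeta}.
\end{equation}
On $\{I=0\}\cup\{W\ge1\}$, the first bracket on the right is at least $e^{\theta W-\zeta}\ge\theta e^{-\zeta}(1+W)$. This set therefore contributes at most $4L\theta^{-2}(\lambda+1)e^{-2\zeta}\le\delta$ to the first claim. For the empty state, we use
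\[
\cL2^{-|x|}\le2^{-|x|}\big(L|x|-\lambda/2\big)\le-\tfrac\lambda2\ind\{x=0\}+e^{-cm}.
\]
This completes the proof of the first claim.

Inequality \eqref{drift} also bounds $\E e^{\theta W(t)}$ uniformly. By \eqref{qbd}, $P_s(x)\to\infty$ as $y\to\infty$. By \eqref{stage}, regulated play therefore has a level $y_0$ above which $\lambda a(1-b)\le1/(4L)$. If $y>\max\{W,y_0\}$, then the longest queue is unique, and $y$ rises at rate at most $1/(4L)$ and falls at rate at least $1/L$. Hence, in every state,
\[
\cL e^{\theta y}\le-\frac\theta{4L}e^{\theta y}+(\lambda+1)\big(e^{\theta W}+e^{\theta y_0}\big).
\]
So $\E e^{\theta y(t)}$ is uniformly bounded, which proves the second claim.

Without attacks, $\cL y^2\le-y/L$ if $y>W$. If $y\le W$, then either $x\in\mathcal E$, or $y=0$ and $y$ cannot rise. Hence $\cL y^2\le-y/L+Cm(1+W)\ind_{\mathcal E}$, and the third claim follows.
\end{proof}

\subsection{Distribution of the busy servers}\label{sub3}
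Let $\xi_i=\ind\{x_i\ge1\}$.
\begin{lmm}\label{lbusy}
Under regulated play, $\av B=N\pm C$, and for every $u\in\mathbb R^m$,
\begin{equation}\label{fourth}
\av{\Big|\sum_iu_i(\xi_i-w_i)\Big|^4\ind\{y=0\}}\le C\|u\|_2^4 .
\end{equation}
For identical servers, $\av B=\lambda/\mu$ and $|N-\lambda/\mu|\le\delta$.
\end{lmm}
\begin{proof}
Let $Z(t)\in\{0,1\}^m$ be the stationary loss system with the same rates, in which each arrival takes a uniformly chosen idle server if there is one. We first analyze $Z$, and then compare it with $\xi$.

By detailed balance, the law of $Z$ is proportional to
\[
(m-|z|)!\prod_{i:z_i=1}\frac\lambda{\mu_i}=\int_0^\infty e^{-t}\,t^{m-|z|}\prod_{i:z_i=1}\frac\lambda{\mu_i}\,dt .
\]
So the $Z_i$ are independent Bernoulli variables with means $w_i(\tau)$, given a variable $\tau>0$ with density proportional to $e^{\Lambda(t)}$, where
\[
\Lambda(t)=-t+\sum_i\log(t+\lambda/\mu_i).
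\]
We have $\Lambda'(t^*)=0$. Also $c/m\le-\Lambda''\le C/m$ on $[0,2m]$, and $\Lambda'\le-1/2$ beyond $2m$. Hence $\E|\tau-t^*|^4\le Cm^2$. Since $|w_i'(t)|\le C/m$,
\begin{equation}\label{fourthZ}
\E\Big|\sum_iu_i(Z_i-w_i)\Big|^4\le C\|u\|_2^4+C\|u\|_1^4/m^2\le C\|u\|_2^4 .
\end{equation}

Now give both systems the same arrivals and service clocks. Give each arrival a uniformly random ordering of the servers, which both systems use to break ties. Let $H=\|\xi-Z\|_1$.

A correctly routed arrival does not raise $H$. Indeed, consider the first server in the ordering that is idle in at least one system. If it is idle in both, both fill it. Otherwise a disagreement is removed there, and at most one is created elsewhere. At $x=0$, misrouting is the same as correct routing. At $x\ne0$, a misrouted job raises $y$ by one and $H$ by at most one. Thus no arrival raises $H-y$.

At most $1+W$ servers have $x_i\ge2$, and a service at one of them raises $H-y$ by at most two. At any other server, the service clock removes the disagreement if there is one, and leaves $y$ unchanged. With $G=(H-y)^+\le m$, we obtain
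\begin{align*}
\cL(H-y)&\le2L(1+W)-(H-1-W)/L,\\
\cL G^4&\le C(1+W)(1+G)^3-(G-1-W)G^3/L\\
&\le C-G^4/(2L)+Cm^3W .
\end{align*}
Lemma~\ref{lcollapse} now gives $\av H\le C$ and $\av{G^4}\le C$. Since $H=G$ when $y=0$, and $|\sum_iu_i(\xi_i-Z_i)|\le\|u\|_2H$, inequality \eqref{fourth} follows from \eqref{fourthZ}.

We also get $\av B=\E|Z|\pm C$. This applies in particular without attacks, where $N=\av B\pm\delta$ by Lemma~\ref{lcollapse}. Hence $\av B=N\pm C$ under all regulated play. For identical servers, $\cL|x|=\lambda-\mu B$ gives $\av B=\lambda/\mu$, and so $|N-\lambda/\mu|\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sub4}
Part 1 is contained in Lemma~\ref{lcollapse}. For the other parts, fix $s\in[0,c_2]$ and consider the potential
\begin{equation}\label{pot}
F(x)=\sum_{i=1}^m\ \sum_{n=0}^{y_i-1}q_i(s+n).
\end{equation}
For $x\ne0$, a misrouted job raises $F$ by $P_s(x)$ on average. If $I\ge1$, a correctly routed job leaves $F$ unchanged. For a server with $y_i\ge1$, equation \eqref{qeq} reads
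\[
y_i-\mu_iq_i(s+y_i-1)=\sigma(q_i(s+y_i))-s .
\]
It follows that
\begin{equation}\label{identity}
\rho+\cL F=B+g_{P_s(x)}(a,b)+\sum_{i:y_i\ge1}\big[\sigma(q_i(s+y_i))-s\big]+\mathrm{err},
\end{equation}
where $\mathrm{err}$ vanishes unless $I=0$ or $x=0$. A shortest queue has at most $W$ waiting jobs, so \eqref{qbd} gives $|\mathrm{err}|\le Cm^2(1+W)$.

Outside $\mathcal E$, the sum in \eqref{identity} is empty if $y=0$, and equals $\sigma(P_s(x))-s$ if $y\ge1$. On $\mathcal E$, its absolute value is at most $mc_2$. Define the residual
\[
D_s(x)=\big[s-\sigma(\bar q_\xi(s))\big]\,\ind\{y=0,\ x\ne0\},
\]
and note that $P_s(x)=\bar q_\xi(s)$ on this set and that $|D_s|\le c_2$. By \eqref{saddle},
\begin{equation}\label{verify}
\begin{aligned}
\rho+\cL F&\le B+c_2-s+D_s+Cm^2(1+W)\ind_{\mathcal E}&&\text{under }\beta_s,\\
\rho+\cL F&\ge B+c_2-s+D_s-Cm^2(1+W)\ind_{\mathcal E}&&\text{under }\alpha_s .
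\end{aligned}
\end{equation}
The function $F$ grows quadratically. By Lemma~\ref{lcollapse}, $\av{\cL F}=0$ and the last term has average at most $\delta$. Lemma~\ref{lbusy} handles $B$. It remains to bound $D_s$.

\emph{Part 4.} By Lemma~\ref{lbessel}, $q_\mu(\nu)=0$. So \eqref{qeq} gives $\sigma(q_\mu(\nu+1))=\nu+1$. Hence $s^*=\nu+1$ and $D_{s^*}\equiv0$. The claim follows from \eqref{verify} and the last statement of Lemma~\ref{lbusy}.

\emph{Part 3.} Let $\omega=1/(2+2L^2)$, so that $w_i\ge2\omega$ for all $i$. Call $z\in[0,1]^m$ \emph{typical} if $\sum_iz_i\ge\omega m$ and $\sum_{i\le K}z_i\ge\omega K$. We claim that every typical $z$ satisfies
\begin{equation}\label{sandwich}
\sigma(\bar q_z(s_-))\ge s_-,\qquad\sigma(\bar q_z(s_+))\le s_+ .
\end{equation}

For $i\le K$, we have $s_-\le\nu(\mu_i)-1$, so $q_i(s_-)\le-cm$ by Lemma~\ref{lbessel}. For every $i$, we have $q_i(s_-)\le C\sqrt m$ by \eqref{qbd}. Therefore
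\[
\sum_iz_iq_i(s_-)\le-c\,\omega Km+Cm^{3/2}\le0
\]
if $\overline c$ is large enough. Then $\sigma(\bar q_z(s_-))=c_2\ge s_-$.

For $i\ge k$, we have $s_+\ge\nu(\mu_i)+2$, so $q_i(s_+)\ge\frac23\sqrt{A/\mu_k}$. The indices $i<k$ have $q_i(s_+)\ge-L^2m$, and they carry at most a fraction $\underline c/(\omega\sqrt m)$ of the weight. If $\underline c$ is small enough, then $\bar q_z(s_+)\ge\frac35\sqrt{A/\mu_k}$. Hence $\sigma(\bar q_z(s_+))\le\frac53\kappa(\mu_k)\le s_+$ by \eqref{airy}. This proves \eqref{sandwich}.

Taking $z=w$ gives $s_-\le s^*\le s_+$. Next, apply \eqref{fourth} to the indicator vectors of $\{1,\dots,K\}$ and $\{1,\dots,m\}$. Markov's inequality gives
\begin{equation}\label{atyp}
\av{\ind\{y=0,\ \xi\text{ is not typical}\}}\le C/K^2\le C/m .
\end{equation}
Outside this set, $D_{s_-}\le0\le D_{s_+}$ by \eqref{sandwich}. Since $|D_s|\le Lm$, we get $\av{D_{s_-}}\le C$ and $\av{D_{s_+}}\ge-C$. Part 3 follows.

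\emph{Part 2.} By part 3, $s^*$ is of order $\sqrt m$. In particular $s^*<\min\{c_1,c_2\}$, so $p^*=\bar q_w(s^*)$ equals $A/s^*$ and is also of order $\sqrt m$.

Each $q_i(s^*)$ lies in $[-Cm,C\sqrt m]$, and their $w$-average is positive. Since $w_i\ge2\omega$, it follows that $\sum_i|q_i(s^*)|\le Cm^{3/2}$. The vector $u_i=q_i(s^*)-p^*$ therefore satisfies
\[
\sum_iu_iw_i=0,\qquad\|u\|_2^2\le\|u\|_\infty\|u\|_1\le Cm^{5/2}.
\]
Let $Y=|\bar q_\xi(s^*)-p^*|$ when $y=0$ and $\xi$ is typical, and let $Y=0$ otherwise. In the first case $Y=|\sum_iu_i(\xi_i-w_i)|/B$ with $B\ge\omega m$. So \eqref{fourth} gives $\av{Y^4}\le Cm$.

Consider a state with $y=0$ and typical $\xi$. If $Y\le p^*/2$, then $|D_{s^*}|\le2AY/(p^*)^2\le CY$. Otherwise $|D_{s^*}|\le c_2(2Y/p^*)^4\le CY^4/m$. In both cases
\[
|D_{s^*}|\le C\big(m^{1/4}+m^{-3/4}Y^4\big).
\]
Together with \eqref{atyp}, this gives $\av{|D_{s^*}|}\le Cm^{1/4}$, and part 2 follows from \eqref{verify}.\hfill$\square$

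\section{Heavy-Traffic Analysis}\label{sec_heavy}
In this section, we drop Assumption~\ref{asm} and show that the square-root law also governs small systems near capacity. All servers have rate $\mu$. Let
\[
S(\lambda)=\min\Big\{c_2,\ \min_{0<a\le1}\Big(c_1a+\frac{c_2\mu}{\lambda a}\Big)\Big\}.
\]
If $c_2\mu\le c_1\lambda$, then $S(\lambda)=\min\{c_2,2\kappa\}$.

\begin{thm}\label{heavy}
Fix $m\ge2$ and $\mu,c_1,c_2>0$.
\begin{enumerate}
\item For every $\lambda<m\mu$, some constant attack probability limits the saving to $S(\lambda)$.
\item As $\lambda\uparrow m\mu$, stationary defenses secure $S(m\mu)-o(1)$.
\end{enumerate}
Consequently, the upper and lower values of the game, minus $N$, both converge to
\[
\begin{cases}
0&\text{if }c_2\le4c_1/m,\\
c_2-2\sqrt{c_1c_2/m}&\text{if }4c_1/m\le c_2\le mc_1,\\
c_2(1-1/m)-c_1&\text{if }c_2\ge mc_1 .
\end{cases}
\]
\end{thm}
Thus the value is determined up to $o(1)$, although $N$ diverges. The proof uses the fact that a misrouted job is almost harmless when all queues are long and nearly equal. Let $\cL_0$ be the generator without attacks. Let $e_{\max}$ and $e_{\min}$ be the unit vectors of a longest and a shortest queue, and put $z_i=x_i-|x|/m$.

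\begin{lmm}\label{lpoisson}
There is a permutation-invariant function $V\ge0$ of polynomial growth with $\cL_0V=N-|x|$. For every fixed $M$, as $\Delta\to0$,
\[
\sup\big\{|V(x+e_{\max})-V(x+e_{\min})|:\ |x|\ge\Delta^{-1/2},\ \max_iz_i\le M\big\}\to0 .
\]
\end{lmm}
The lemma is proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{heavy}]
Under any strategies, $\E|x(t)|\ge\E|x(T)|-\lambda(T-t)$ for $t\le T$. Integrating gives
\begin{equation}\label{rootT}
\E|x(T)|\le|x(0)|+\sqrt{2\lambda T\av{|x|}_T}.
\end{equation}

\emph{Part 1.} Never attacking limits the saving to $c_2$. Now fix $a>0$. Every misrouted job raises $\max_ix_i$, and this maximum falls at rate at most $\mu$. Hence
\begin{equation}\label{flow}
\av{\lambda a(1-b)}_T\le\mu+\E|x(T)|/T .
\end{equation}
If $\av{|x|}_T\ge N+c_1+c_2$, then $\av\rho_T\ge N+c_2$. Otherwise, \eqref{rootT} and \eqref{flow} give $\av b_T\ge1-\mu/(\lambda a)-O(T^{-1/2})$.

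With identical exponential servers, shortest-queue routing stochastically minimizes $|x(t)|$ at each $t$ among nonanticipating routing rules \cite{winston,towsley}. So $\av{|x|}\ge N$. Therefore $\av\rho\ge N+c_2-c_1a-c_2\mu/(\lambda a)$.

\emph{Part 2.} We first note that
\[
\sigma(p)+\mu p\ge S(\lambda),\qquad p\ge0 .
\]
This is clear in the first case of \eqref{stage}. In the third case, take $a=c_2/(\lambda p)$ in the definition of $S$. In the second case the left side is affine in $p$, so the claim follows from the other two.

Fix $\eta>0$. Put $p=\eta\max_iz_i$, $n_0=\lceil\Delta^{-1/2}\rceil$ and $\bar\lambda=\lambda/(m\mu)$. The defender plays $\hat b(p)$ if $\mu p\le c_2$ and $|x|\ge n_0$, and plays $b=1$ otherwise. Lemma~\ref{lpoisson} gives $\cL V\le N-|x|+o(1)$, uniformly in $x$ and $a$. Thus
\begin{equation}\label{hold}
\av{|x|}\le N+o(1).
\end{equation}

Let $\Psi=\frac\eta2\sum_i(z_i^+)^2$ and $\bar z=\frac1m\sum_iz_i^+$. The gradient of $\Psi$ in $x$ is $\eta$-Lipschitz, with components $\eta(z_i^+-\bar z)$. To first order, services contribute $-\mu\eta(m-B)\bar z\le0$ to $\cL\Psi$, and arrivals contribute $\lambda a(1-b)p-\lambda\eta\bar z$. Since $\eta\bar z\ge p/m$,
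\[
\cL\Psi\le\lambda a(1-b)p-\bar\lambda\mu p+\eta m\mu .
\]
We use \eqref{saddle} where the defender plays $\hat b(p)$, and $S(\lambda)\le c_2$ elsewhere. This gives
\begin{equation}\label{act}
-c_1a+c_2b+\cL\Psi\le c_2-\bar\lambda S(\lambda)+\eta m\mu+c_2\ind\{|x|<n_0\}.
\end{equation}

Finally, $\cL|x|=\mu I-\Delta$, so \eqref{rootT} and \eqref{hold} give $\av{\mu I}=\Delta$. The bounded function $f=((n_0-|x|)^+)^2$ satisfies $\cL f\ge\lambda\ind\{|x|<n_0\}-2n_0\mu I$. Hence $\av{\ind\{|x|<n_0\}}\le2n_0\Delta/\lambda\to0$. By \eqref{hold} and \eqref{act}, the defense secures $S(m\mu)-\eta m\mu-o(1)$. Since $\eta$ is arbitrary, part 2 follows. The displayed limit is $c_2-S(m\mu)$.
\end{proof}

\section{Interpretation of the Solution}\label{sec_int}

\subsection{Equilibrium prices}
Consider identical servers with $\mu=1$ and $\lambda=c_1=c_2=816$. Then $2\kappa\approx57.13$, and $j_{50,1}\approx57.12$ gives $s^*\approx51.0$. This is about $6\%$ of the cost of defending every job. Table~\ref{tab} evaluates the strategies from \eqref{stage} and \eqref{qeq}. The longest queue drifts upward when short and downward when longer, so the attacked server stays busy with misrouted jobs.

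\begin{table}[ht]
\centering
\caption{The strategies $\alpha_{s^*}$ and $\beta_{s^*}$ in the example.}\label{tab}
\begin{tabular}{lcccc}
\hline
Jobs waiting at the longest queue, $y$&0&1&2&3\\
\hline
Price $q_\mu(s^*+y)$&16.0&22.7&26.9&30.1\\
$a=1-b$&0.063&0.044&0.037&0.033\\
Misrouting rate $\lambda a(1-b)$&3.19&1.59&1.13&0.90\\
\hline
\end{tabular}
\end{table}

The potential \eqref{pot} is a sum over servers. This supports the per-server architecture proposed in \cite{zhan}, and \eqref{bessel} identifies suitable features for it.

\subsection{Role of the service rates}
By Lemma~\ref{lbessel}, the first misrouted job at a server has a price of order $\sqrt m$ if $\nu(\mu_i)\le s^*-2$. It has a \emph{negative} price of order $m$ if $\nu(\mu_i)\ge s^*+1$. Informally, an attacker who hits such a fast server must either keep feeding it at a loss or pause, and a pause lets the defender switch off. One fast server therefore offsets on the order of $\sqrt m$ slower ones. This explains the rank in Theorem~\ref{main}. In particular, upgrading $O(\sqrt m)$ of the $m$ servers can raise the saving by a constant factor.

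\subsection{Feedback and randomization}
Both are needed, even for identical servers. By \eqref{flow}, a constant $b$ is stable against $a=1$ only if $1-b\le\mu/\lambda$. Against $a=0$ it then saves at most $c_2\mu/\lambda$. Against a feedback defense with $b(x)\in\{0,1\}$, the attack $a=1-b$ limits the saving to $(c_1+c_2)\mu/\lambda$, by the argument for part 1 of Theorem~\ref{heavy}. Under Assumption~\ref{asm}, both bounds are $O(1)$, whereas $\beta_{s^*}$ saves $\Theta(\sqrt m)$.

\section{Concluding remarks}\label{sec_end}
We have solved the long-run security game for many heterogeneous servers, and for any fixed number of identical servers in heavy traffic. In large systems, selective defense recovers only a fraction of order $m^{-1/2}$ of the cost of full protection. An explicit stabilizing strategy attains this fraction by observing only the longest queues.

The results are asymptotic, and we have not estimated their constants. The strategies use the arrival and service rates, but need no model of the attacker's behavior. Many-server systems with spare capacity of order $\sqrt m$ or less remain open. For identical servers, Theorem~\ref{heavy} bounds the saving there by $2\kappa$, but we have not shown that this bound is attained.

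\appendix
\begin{proof}[Proof of Proposition \ref{disc}]
Sort the states. Call $(x,x')$ adjacent if $x\le x'$ coordinatewise and $|x'|-|x|\le1$. Adjacency is preserved by adding a job to the longest queue of both states, by adding one to the shortest queue of both, and by serving the $i$th longest queue of both. The action costs do not depend on the state. Shapley's value iteration, uniformized at rate $\lambda+m\mu$, therefore preserves the property that $0\le v(x')-v(x)\le1/\gamma$ for adjacent pairs. So the value function $v_\gamma$ has this property, and
\[
p=v_\gamma(x+e_{\max})-v_\gamma(x+e_{\min})\le1/\gamma .
\]
At every state, an equilibrium defense minimizes $\max_ag_p(a,b)=c_2b+(\lambda p(1-b)-c_1)^+$. Thus either $b=0$, or $p>0$ and $\lambda(1-b)\ge c_1/p\ge\gamma c_1$. Under $a=1$, the longest queue rises at rate at least $\min\{\lambda,\gamma c_1\}$ and falls at rate at most $\mu$.
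\end{proof}

\begin{proof}[Proof of Lemma \ref{lpoisson}]
All systems in this proof run without attacks. Constants may depend on $m,\mu,M$, but not on $\Delta$, which is small.

We first bound the time $T_0$ to reach the empty state. The function $Q=\|x\|_2^2$ satisfies $\cL_0Q\le2m\mu-2\Delta|x|/m$. Let $\psi(Q)=1-(1+Q)^{-d}$ with $d=12m^2$. This function is concave, and $\psi''$ is increasing. For $x\ne0$, a service at a longest queue lowers $Q$ by at least $\sqrt{Q/m}$. Taylor's formula gives
\[
\cL_0\psi(Q)\le\mu\psi'(Q)\Big[2m-\frac{(d+1)Q}{2m(1+Q)}\Big]\le-\mu\psi'(Q).
\]
If $|x|\ge C/\Delta$, then $\cL_0Q\le-1$. Otherwise $\psi'(Q)\ge c\Delta^{2d+2}$. So $Q+C\Delta^{-2d-2}\psi(Q)$ has drift at most $-1$ at every $x\ne0$, and
\[
\E_xT_0\le|x|^2+C\Delta^{-2d-2}.
\]

Couple systems by common clocks and tie-breaking orderings. Two systems that differ by one extra job continue to do so until they coincide. Therefore
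\[
V(x)=\int_0^\infty\big(\E_x|x(t)|-\E_0|x(t)|\big)\,dt
\]
satisfies $0\le V(x)\le|x|\,\E_xT_0$. It is permutation-invariant. Since $\E_x|x(t)|\to N$, it solves $\cL_0V=N-|x|$.

Now let $n=|x|\ge\Delta^{-1/2}$ and $\max_iz_i\le M$. Run coupled systems $x'(t)$ and $x''(t)$ from $x+e_{\max}$ and $x+e_{\min}$. Each exceeds the system started from $x$ by at most one job, so $\|x'-x''\|_1\le2$ at all times. Let $t_0=n/(2m\mu)$. Every queue starts with at least $n/m-C$ jobs. So, except with probability $Ce^{-cn}$, no queue empties before $t_0$.

Until a queue empties, the two totals agree, and both systems follow the free dynamics on $\mathbb Z^m$, in which every service clock removes a job. Under the free dynamics, the drift of $\|z\|_2^2$ is at most
\[
2\lambda\min_iz_i+2m\mu\le C-c\|z\|_2 .
\]
So $\|z\|_2$ has bounded jumps and drift at most $-c$ outside a bounded set. For small $c'>0$, the function $e^{c'\|z\|_2}$ then has geometric drift outside that set. The return times of $z(x')$ to the set thus have exponential moments, uniformly in $\Delta$.

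From that set, with probability at least $c$, the next unit of time contains no service and enough arrivals to bring the queues within each system to within one job of each other. The two systems are then permutations of one another. Let $\tau$ be the first time that $x'$ and $x''$ are permutations of one another. We have shown that, except with probability $Ce^{-cn}$, we have $\tau\le t_0$ and no queue empties before $t_0$.

By Dynkin's formula,
\[
V(x+e_{\max})-V(x+e_{\min})=\E\Big[\int_0^{\tau\wedge t_0}\big(|x'|-|x''|\big)\,dt+V\big(x'(\tau\wedge t_0)\big)-V\big(x''(\tau\wedge t_0)\big)\Big].
\]
The bracket vanishes outside the exceptional event. Up to time $t_0$, both totals are at most $n+1$ plus a Poisson variable of mean at most $n/2$. By the Cauchy--Schwarz inequality, the expectation is at most $Cn^3\Delta^{-2d-2}e^{-cn}$ in absolute value. This tends to zero uniformly over $n\ge\Delta^{-1/2}$.
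\end{proof}

\end{document}
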